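# The Minimax Rate of Balanced Sampling in Stochastic Multi-objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu (2026) measures the unfairness of a multi-objective bandit policy by the KL divergence between the uniform distribution on the Pareto set and the empirical allocation, and shows that its order in the horizon is $\log T/T$. We determine how far this guarantee can be improved in all parameters at once. With $K$ arms, $d$ objectives, unit noise and Pareto separation $\eta$, the minimax unfairness, truncated at one, is within universal constants of the minimum of one and

$$\frac KT\left[\frac1{\eta^2}\log\!\Big(d\,\log(eK)\big(e+\tfrac{T\eta^2}K\big)\Big)+\frac{\sqrt{\log(e/\eta)}}{\eta}\min\{d,\log K\}\right].$$

The second term is caused by dependence among the objectives and disappears when they are independent. For example, with $d\approx\log K$ and fixed separation, a small constant unfairness takes $\Theta(K\log\log K)$ rounds for independent objectives and $\Theta(K\log K)$ rounds for dependent ones. Two constructions give the lower bounds. A policy that does not know $\eta$ matches them, even in root mean square.

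## 1 Introduction

In a multi-objective bandit, each pull returns a vector of rewards, and several arms may be Pareto optimal (Drugan and Nowé, 2013). A learner can have small Pareto regret while neglecting all but one of these arms. Xu (2026) therefore proposed to judge the whole allocation by its *unfairness* $\mathcal F_T=D_{\rm KL}(\pi^\star\|\widehat\pi_T)$, where $\pi^\star$ is uniform on the Pareto set and $\widehat\pi_T$ records the sampling frequencies.

That work settles the order in $T$ on a fixed, separated instance, but leaves wide gaps in the other parameters. Write $\sigma$ for the noise level and $m$ for the size of the Pareto set. Its sharper upper bound is $O(K\sigma^2\log(KdT)/(T\eta^2))$, and it requires $T$ to exceed both $(\sigma/\eta)^4$ and $mK\sigma^2/\eta^2$ by logarithmic factors. Its finite-time lower bound, on Gaussian instances with order $K$ gaps of order $\eta$, starts at $T\asymp K^3\sigma^2/\eta^2$ and does not involve $d$. These results do not tell us when fair allocation first becomes possible.

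Results for neighbouring criteria do not fill the gaps. Guan and Xu (2026) show that the leading term of Pareto regret is free of $d$, and their experiments suggest that fairness may be harder. Elahi et al. (2026) count dominated pulls in a Bayesian model, which does not require balance. Pareto set identification asks for a correct decision on every arm (Auer et al., 2016; Crépon et al., 2024; Kone, Kaufmann and Richert, 2024). It has also been studied with correlated objectives (Kone, Jourdan and Kaufmann, 2024), and its minimax cost on separated instances is known up to logarithms under a different feedback model (Shan et al., 2026).

Unfairness instead tolerates mistakes on a small fraction of the Pareto set, so a union bound over all arms may be wasteful. For scalar rewards there are well-known ways to avoid one (Even-Dar et al., 2006; Audibert and Bubeck, 2009; Jamieson and Jain, 2018). With several objectives, however, one underestimated arm can make a large group of dominated arms look optimal. This raises the following question.

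> *What is the smallest unfairness that can be guaranteed at a given horizon, and how does it depend on the number of objectives and on their dependence?*

**Main contributions.** We answer this question up to universal constants whenever the answer is below one.

First, Gaussian instances force unfairness of order

$$\frac{K\sigma^2}{T\eta^2}\Big(\log\frac{T\eta^2}{K\sigma^2}+\log d+\log\log K\Big).$$

The iterated logarithm comes from the KL measure itself. Overlooking an optimal arm can cost $\log K$, so its probability must be smaller by that factor.

Second, we construct instances with dependent objectives that force an additional term proportional to $\min\{d,\log K\}$. In them, many groups of dominated arms look optimal because the arms that dominate them have not yet revealed themselves.

Third, we show that there is no further cost. A policy that does not know the separation matches the first bound for independent objectives, and the sum of the two bounds in general. Its main component recovers the Pareto set up to a small relative error. The policy is statistically optimal, but its running time can be exponential in $d$.

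## 2 Problem Formulation

We use the model of Xu (2026). There are $K\ge2$ arms and $d\ge1$ objectives. Arm $i$ has a tape of i.i.d. reward vectors with mean $\mu_i\in[0,1]^d$, and the tapes are independent. Every reward coordinate is $\sigma^2$-sub-Gaussian about its mean, with $\sigma$ known. The coordinates of one reward vector may be dependent.

Inequalities between vectors are coordinatewise. Arm $j$ dominates arm $i$ if $\mu_j\ge\mu_i$ and $\mu_j\ne\mu_i$. Let $\mathcal A^\star$ be the set of nondominated arms and $m=|\mathcal A^\star|$. If a policy pulls arm $i$ a total of $N_i(T)$ times, then $\widehat\pi_T(i)=N_i(T)/T$ and

$$\mathcal F_T=D_{\rm KL}(\pi^\star\|\widehat\pi_T)=\frac1m\sum_{i\in\mathcal A^\star}\log\frac{T}{mN_i(T)}.\tag{1}$$

Define the signed gap

$$g_i=\max_{j\ne i}\min_{r\in[d]}\big(\mu_j^{(r)}-\mu_i^{(r)}\big).$$

Pareto optimal arms have $g_i\le0$ and dominated arms have $g_i\ge0$. The separation margin of Xu (2026) equals $\eta_\mu=\min_i|g_i|$.

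Let $\mathcal P_\eta$ be the class of instances with $\eta_\mu\ge\eta$. Let $\mathcal P_\eta^{\rm ind}$ be the subclass in which each reward vector has independent coordinates. The minimax unfairness of a class $\mathcal P$ is

$$\mathcal R_T(\mathcal P)=\inf_{\text{policies}}\ \sup_{\nu\in\mathcal P}\mathbb E_\nu\mathcal F_T,$$

where policies may be randomized and may know $T$ and $\eta$. We write $\ell=\log(eK)$, $\kappa=\min\{d,\log K\}$, and

$$\psi_1=\frac{K\sigma^2}{T\eta^2}\log\!\Big(d\ell\Big(e+\frac{T\eta^2}{K\sigma^2}\Big)\Big),\qquad \psi_2=\frac{K\sigma}{T\eta}\,\kappa\sqrt{\log\frac{e\sigma}{\eta}}.\tag{2}$$

The letters $c,C$ denote positive universal constants, and $\asymp$ hides only such constants.

**Lemma 2.1.** *For every $S\subseteq[K]$, we have $\mathcal F_T\ge{\rm kl}(\pi^\star(S),\widehat\pi_T(S))$, where ${\rm kl}$ is the binary KL divergence. In particular, $\mathcal F_T\ge B_T/T$, where $B_T$ counts the pulls of dominated arms.*

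*Proof.* The first claim is the data processing inequality. The second, which is part of Lemma 2.1 of Xu (2026), follows by taking $S=\mathcal A^\star$ and using $-\log(1-x)\ge x$. ∎

## 3 Methodology

We first describe the policy that will show our lower bounds to be sharp. In this section and in the appendix, rewards are rescaled so that $\sigma=1$.

Fix an accuracy $\gamma\in(0,1]$ and an integer $D\ge10d\ell$. A point $z$ is *accurate* for arm $j$ if $\|z-\mu_j\|_\infty\le\gamma$. We can afford an error probability of about $D^{-10}$ per arm. Since $D$ may be only polylogarithmic in $K$, many estimates will be inaccurate, and we must locate the ones that matter.

The first step is to supplement each estimate with lists of alternatives. Set $\chi=0$ if the objectives are known to be independent and $\chi=1$ otherwise, and define

$$n=n(\gamma,D)=2\Big\lceil2^{15}\Big(\frac{\log D}{\gamma^2}+\chi\,\frac{\kappa\sqrt{\log(e/\gamma)}}{\gamma}\Big)\Big\rceil,\qquad k_*=\Big\lceil\frac{\log K}{\log D}\Big\rceil.\tag{3}$$

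**Lemma 3.1 (Candidate lists).** *From $n$ rewards of an arm, one can compute lists $\mathcal L_0,\dots,\mathcal L_{k_*}\subset\mathbb R^d$ with $|\mathcal L_k|\le D^k$, where $\mathcal L_0$ consists of the empirical mean, such that*

$$\mathbb P(\mathcal L_k\text{ contains no accurate point})\le D^{-10(k+1)}.$$

This is the only place where dependence among the objectives enters the upper bound.

We next build a procedure that discards arms whose gap $g_i$ is clearly above a threshold $\theta\in\mathbb R$. It makes two independent *passes* $a\in\{1,2\}$, each with $n$ pulls per arm. They yield empirical means $\widehat\mu_j^a$ and lists $\mathcal L^a_{j,k}$. Put $h=D^4$. The procedure uses three operations.

**Auditing.** To *audit* arm $j$ is to pull it $Dn$ more times and record the mean $z_j$ of these rewards. A request to audit an arm again is ignored. The *query point* of arm $i$ is $y_i=\widehat\mu_i^1+\theta\mathbf 1$ until $i$ is audited, and $y_i=z_i+\theta\mathbf 1$ afterwards. The procedure audits a random set $R$ of arms. A point $y\in\mathbb R^d$ is *open* if at most one $j\in R$ has $z_j\ge y$.

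**Forming cells.** For each pass $a$ and each $0\le k\le k_*$, let

$$U^{a,k}=\{(j,z):j\in[K],\ z\in\mathcal L^a_{j,k}\},\qquad S_y^{a,k}=\{(j,z)\in U^{a,k}:z\ge y+2\gamma\mathbf 1\}.$$

We partition $U^{a,k}$ greedily, with a fixed tie-breaking rule. Choose an open $y$ for which $S^{a,k}_y$ has the most unassigned pairs, and make those pairs a new *cell*. Repeat while this number is positive, then make each remaining pair a singleton cell. Define

$$I^{a,k}(y,v)=\{j:\text{some pair }(j,z)\in S_y^{a,k}\text{ lies in a cell of size at most }v\}.$$

The pairs in this definition were all unassigned just before the first cell of size at most $v$ was formed. The greedy rule therefore gives

$$|I^{a,k}(y,v)|\le v\qquad\text{for every open }y.\tag{4}$$

**Pruning.** To *prune* a set $V$ of arms is to remove each $i\in V$ for which some $j\ne i$ satisfies one of the following:

- (P1) $j$ has been audited and $z_j\ge y_i$.
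- (P2) $y_i$ is open, $j\in I^{1,0}(y_i,2h)$, and $\widehat\mu_j^2\ge y_i$.

By (P1), every arm that survives pruning has an open query point.

---

**Algorithm 1.** ${\rm Screen}(\theta,\gamma,D)$

1. Carry out the two passes and compute the lists.
2. Put each arm in $R$ independently with probability $D^{-2}$. Audit the arms in $R$.
3. Form the cells. Audit every arm whose pair in $U^{1,0}$ lies in a cell of size greater than $2h$.
4. Set $V=[K]$ and prune.
5. Let $J=\lceil K/D^4\rceil$ and draw $\tau$ uniformly from $\{0,\dots,J-1\}$. Perform the following round $\tau$ times, doing nothing if $V$ is empty.
   - Draw $i$ uniformly from $V$, and independently draw an integer $v$ with $\mathbb P(v\ge s)=1/s$ for $s=1,2,\dots$
   - Compute $\bigcup_{a,k}I^{a,k}(y_i,v)$. Then audit these arms and arm $i$, and prune.
6. Return $V$.

*Cap:* if the number of audits is about to exceed $K/D$, stop and return $[K]$.

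---

The set $R$ is an $\varepsilon$-net in the sense of Haussler and Welzl (1987). The cells follow the greedy rule for set cover, used in the spirit of the container method of Kleitman and Winston (1982).

To handle an unknown separation, we halve the accuracy in phases, with confidence levels tied to the horizon as in Auer and Ortner (2010). Each phase computes an approximate superset and an approximate subset of $\mathcal A^\star$. The policy commits once their sizes nearly agree.

---

**Algorithm 2.** Screen and balance

For $s=0,1,2,\dots$, until $T$ pulls have been made:

1. Set $\gamma_s=2^{-s-3}$, $X_s=e+T\gamma_s^2/K$, $\alpha_s=1/(\ell X_s^2)$ and $D_s=\lceil40d\alpha_s^{-3}\rceil$.
2. Using fresh rewards, compute $V_s^+={\rm Screen}(4\gamma_s,\gamma_s,D_s)$ and $V_s^-={\rm Screen}(-4\gamma_s,\gamma_s,D_s)$.
3. If $0<(1-\alpha_s)^2|V_s^+|\le|V_s^-|$, commit: cycle through $V_s^+$ for all remaining rounds.

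---

## 4 Theoretical Guarantee

Section 4.1 bounds the unfairness of Algorithm 2. Section 4.2 gives two constructions showing that no policy does better. The proofs are in Appendix A.

### 4.1 Upper Bound

**Theorem 4.1.** *Let $0<\eta\le\sigma$ and suppose that $\psi=\psi_1+\chi\psi_2\le c$. On every instance in $\mathcal P_\eta$ when $\chi=1$, and on every instance in $\mathcal P_\eta^{\rm ind}$ when $\chi=0$, Algorithm 2 satisfies*

$$\mathbb E\mathcal F_T\le\big(\mathbb E\mathcal F_T^2\big)^{1/2}\le C\psi.$$

*In particular, ${\rm Var}(\mathcal F_T)\le C^2\psi^2$.*

We always have $\psi\le CK\sigma^2\log(KdT)/(T\eta^2)$. Up to constants, the theorem thus contains the mean and variance bounds in Theorem 5.1 of Xu (2026). It also removes the requirements involving $m$ and $\eta^{-4}$ from the horizon. It rests on the following guarantee, which needs no separation.

**Theorem 4.2 (Screening with relative error).** *Algorithm 1 makes at most $3Kn$ pulls. Its output $V$ satisfies*

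$$\mathbb P(i\notin V)\le\frac{10}D\quad\text{for every }i\text{ with }g_i\le\theta-4\gamma,\tag{5}$$

$$\mathbb E\,\frac{|\{i\in V:g_i\ge\theta+4\gamma\}|}{\max\{|V|,1\}}\le\frac{10}D.\tag{6}$$

The error in (6) is relative to $|V|$, which can be far smaller than $K$. To obtain it, we give each arm a weight, namely the size of a cell that holds one of its accurate candidates. A cell holds accurate candidates of few arms, which bounds the total weight in one pass. The other pass is independent, so the misestimated arms carry only a tiny share of this weight. Whenever Step 5 draws an arm that should have been discarded, it audits misestimated arms of expected total weight at least one. Such draws must therefore be rare.

### 4.2 Information-theoretic Lower Bounds

Throughout this subsection, $K\ge2$, $d\ge1$ and $T\ge1$ are arbitrary, and $0<\eta\le\min\{1,\sigma\}/24$.

#### 4.2.1 Independent objectives

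**Theorem 4.3.** *We have $\mathcal R_T(\mathcal P_\eta^{\rm ind})\ge\min\{1,\psi_1\}/200$. The bound already holds for Gaussian rewards with covariance $\sigma^2I_d$.*

The proof raises one dominated arm in one unknown objective. It combines the change of measure of Lai and Robbins (1985), also used by Xu (2026), with the second-moment method for mixtures (Ingster and Suslina, 2003). The unknown objective accounts for $\log d$, and the penalty for overlooking the raised arm accounts for $\log\log K$.

#### 4.2.2 Dependent objectives

**Theorem 4.4.** *We have $\mathcal R_T(\mathcal P_\eta)\ge\min\{1,\psi_2\}/20000$.*

The construction has $M=e^{\Theta(\kappa)}$ groups, each of $M$ mutually incomparable arms. Every group except one is dominated by its own *guard*. The guards are hidden among order $K$ blank arms, which always return zero. A guard also returns zero, except on rare pulls when all its coordinates jump together.

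Fairness requires giving half of the pulls to the unguarded group. That group cannot be told apart from any group whose guard has not yet jumped. The learner must therefore find nearly all the guards, and doing so multiplies the pulls of a typical blank arm by $\log M$.

Combining Theorems 4.1, 4.3 and 4.4 gives the main result.

**Corollary 4.5 (Minimax rate).**

$$\min\{1,\mathcal R_T(\mathcal P_\eta^{\rm ind})\}\asymp\min\{1,\psi_1\},\qquad \min\{1,\mathcal R_T(\mathcal P_\eta)\}\asymp\min\{1,\psi_1+\psi_2\}.$$

Solving for $T$, the smallest horizon at which unfairness $\varepsilon\le c$ can be guaranteed on $\mathcal P_\eta$ is of order

$$\frac K\varepsilon\left[\frac{\sigma^2}{\eta^2}\log\frac{d\log(eK)}{\varepsilon}+\frac\sigma\eta\sqrt{\log\frac{e\sigma}\eta}\ \min\{d,\log K\}\right].$$

On $\mathcal P_\eta^{\rm ind}$, the second summand is absent. For fixed $\varepsilon,\sigma,\eta$ and $d=\lceil\log K\rceil$, the two horizons are of order $K\log K$ and $K\log\log K$, respectively.

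## 5 Conclusion and AI Use Statement

We have determined the minimax unfairness of balanced sampling in all five parameters $T,K,d,\sigma,\eta$. With independent objectives, the factor $\log(KdT)$ of Xu (2026) can be lowered to $\log(d\ell(e+T\eta^2/(K\sigma^2)))$ and no further. Dependent objectives add exactly the term $\psi_2$, up to constants. We have not determined the minimax value when it exceeds one. We also leave open whether the rate can be attained in polynomial time, or without knowledge of $T$.

This manuscript, including its proofs, was produced by an AI model.

## Appendix A. Proofs

We prove the upper bound from its components upward: first the lists, then screening, then unfairness. The lower bounds come last and can be read independently. Recall that $\sigma=1$.

### A.1 Proof for the Candidate Lists

*Proof of Lemma 3.1.* Put $N=n/2$ and $b=1+\sqrt{2\log(4/\gamma)}$. Then $b\le3\sqrt{\log(e/\gamma)}\le3/\gamma$. We first prove the following.

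**Claim.** *Let $q\ge1$ be an integer and $\Delta\ge\gamma$. Suppose that $q=1$, or that the coordinates are independent, or that $q\Delta b\le1$. Then one can compute a list of at most $(2d+1)^{q-1}$ points whose $\ell_\infty$-distance from the mean $\mu$ exceeds $\Delta$ with probability at most*

$$2(2d+1)^q\exp(-Nq\Delta^2/128).$$

For $q=1$, the empirical mean works, since it fails with probability at most $2de^{-N\Delta^2}$. This also proves the lemma for $k=0$. Assume from now on that $q\ge2$.

*Step 1: a greedy argument.* We use a coordinate-ascent form of the sparsification argument of Maurey and Jones (see Barron, 1993). Let $\beta=\Delta/32$, and let $W_q$ be the set of sums of $q$ vectors from $\{0,\pm\beta e_1,\dots,\pm\beta e_d\}$. For $\xi\in\mathbb R^d$ and a symmetric matrix $\Sigma$, put

$$G(w)=\langle w,\xi\rangle-w^\top\Sigma w.$$

Suppose that the diagonal entries of $\Sigma$ are at most $8$. If $\|\xi-2\Sigma w\|_\infty>\Delta/2$, then some step $\pm\beta e_r$ from $w$ increases $G$ by at least $\beta\Delta/2-8\beta^2=\Delta^2/128$. Starting at $w=0$ and taking $q$ such steps gives

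$$\min_{w\in W_{q-1}}\|\xi-2\Sigma w\|_\infty>\frac\Delta2\quad\Longrightarrow\quad\max_{w\in W_q}G(w)\ge\frac{q\Delta^2}{128}.\tag{7}$$

Now let $\xi$ and $\Sigma$ be random, with $\mathbb Ee^{NG(w)}\le1$ for each $w\in W_q$. By Markov's inequality and a union bound, the event on the right of (7) has probability at most $(2d+1)^qe^{-Nq\Delta^2/128}$.

*Step 2: independent coordinates.* Let $\bar X$ be the mean of $N$ rewards, and take $\xi=\mu-\bar X$ and $\Sigma=I_d$. Then $\mathbb Ee^{NG(w)}\le e^{-N\|w\|_2^2/2}\le1$. The list $\bar X+2W_{q-1}$ proves the claim.

*Step 3: dependent coordinates with $q\Delta b\le1$.* Let $x_0$ be the mean of the first $N$ rewards. We have $\|x_0-\mu\|_\infty\le1$ except with probability $2de^{-N/2}$. Condition on such an $x_0$.

Let $X_1,\dots,X_N$ be the other rewards, and obtain $Y_l$ by clipping each coordinate of $X_l-x_0$ to $[-b,b]$. The bias satisfies

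$$\|\mu-x_0-\mathbb EY_1\|_\infty\le\int_{b-1}^\infty2e^{-t^2/2}\,dt\le\frac\gamma2.\tag{8}$$

Take $\xi=\mathbb EY_1-\bar Y$ and $\Sigma=N^{-1}\sum_lY_lY_l^\top$.

A centered $1$-sub-Gaussian variable $Z$ has $\mathbb Ee^{Z^2/4}\le\sqrt2$. Hence $N^{-1}\sum_l(X_l^{(r)}-\mu^{(r)})^2\le3$ for all $r$, except with probability $de^{-N/3}$. On this event, $\Sigma_{rr}\le2+2\cdot3=8$.

For $w\in W_q$, we have $|\langle w,Y_1\rangle|\le q\beta b\le1/2$. As in Cesa-Bianchi et al. (2007), we use the inequality $e^{-x-x^2}\le1-x$ for $x\le1/2$. It gives

$$\mathbb Ee^{NG(w)}\le\Big[e^{\mathbb E\langle w,Y_1\rangle}\big(1-\mathbb E\langle w,Y_1\rangle\big)\Big]^N\le1.$$

By (7) and (8), the list $x_0+\bar Y+2\Sigma W_{q-1}$ fails with probability at most

$$(2d+1)^qe^{-Nq\Delta^2/128}+3de^{-N/3}.$$

Since $q\ge2$ and $q\Delta^2\le1$, the second term is at most the first. This proves the claim.

*Step 4: choice of parameters.* Fix $1\le k\le k_*$ and put $u=2688\,k\log D$. If $q\le k$ and $Nq\Delta^2\ge u$, the failure probability in the claim is at most $D^kD^{-21k}\le D^{-10(k+1)}$. When $\chi=0$, it therefore suffices to take $q=k$ and $\Delta=\gamma$.

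When $\chi=1$, take

$$\Delta=\max\{\gamma,\,2ub/N\},\qquad q=\lceil u/(N\Delta^2)\rceil.$$

By (3), $u/(N\Delta^2)\le k/2$. Thus $q\le k$, and $(2d+1)^{q-1}\le D^{k/2}$. If $q\ge2$, then $q\Delta b\le2ub/(N\Delta)\le1$, so the claim applies in all cases. It remains to improve the accuracy from $\Delta$ to $\gamma$. By (3) and the bounds on $b$,

$$\frac{2ub}{N\gamma}\le\frac{6u}{2^{15}(\kappa+\log D)}\le\frac{k\log D}{2(\kappa+\log D)}.\tag{9}$$

If $\kappa=\log K$, the right side is less than one because $k_*\log D\le\log K+\log D$. In that case $\Delta=\gamma$, and we are done.

The remaining case is $\kappa=d$ and $\Delta>\gamma$. Replace each list point by $\lceil\Delta/\gamma\rceil^d$ grid points that cover its $\Delta$-cube to accuracy $\gamma$. By (9), this multiplies the size of the list by at most $e^{d\Delta/\gamma}\le D^{k/2}$. ∎

### A.2 Proof for Screening

*Proof of Theorem 4.2.* The passes use $2Kn$ pulls, and the cap limits the audits to $Kn$ pulls. We analyze the procedure without the cap and restore it in Step 5. We may suppose that the audit means $z_1,\dots,z_K$ are drawn in advance. The audit means, the set $R$ and the two passes are mutually independent.

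*Step 1: the good event.* Let the *level* $k_j^a$ be the least $k$ for which $\mathcal L^a_{j,k}$ contains an accurate point, or $\infty$ if there is none. By Lemma 3.1,

$$\mathbb P(k_j^a\ge k)\le D^{-10k},\qquad1\le k\le k_*+1.\tag{10}$$

Let $\mathcal G$ be the intersection of three events:

- $\mathcal G_1$: every $z_j$ is accurate.
- $\mathcal G_2$: every set $Q_y=\{j:\mu_j\ge y\}$ with more than $h$ elements contains at least two arms of $R$.
- $\mathcal G_3$: every level is at most $k_*$.

The first fails with probability at most $2dKe^{-Dn\gamma^2/2}\le1/D$, since $K\le e^D$.

For the second, there are at most $(K+1)^d\le e^D$ distinct sets $Q_y$. Split each large one into two parts of size at least $h/2$. Each part misses $R$ with probability at most $e^{-D^2/2}$, so $\mathbb P(\mathcal G_2^c)\le2e^{D-D^2/2}\le1/D$.

For the third, (10) gives $\mathbb P(\mathcal G_3^c)\le2KD^{-10(k_*+1)}\le1/D$. Thus $\mathbb P(\mathcal G^c)\le3/D$.

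Call a pair $(j,z)$ accurate if $z$ is accurate for $j$. An arm with an accurate pair in $S_y^{a,k}$ belongs to $Q_{y+\gamma\mathbf 1}$. On $\mathcal G_1\cap\mathcal G_2$, this set has at most $h$ elements when $y$ is open, since otherwise two arms of $R$ would have $z_j\ge y$. Consequently, on $\mathcal G_1\cap\mathcal G_2$,

$$\text{every cell contains accurate pairs of at most }h\text{ arms}.\tag{11}$$

*Step 2: arms that should be kept.* Let $g_i\le\theta-4\gamma$. If $y_i-\theta\mathbf 1$ is accurate for $i$ and $z$ is accurate for some $j\ne i$, then $z\ge y_i$ is impossible, as it would give $g_i\ge\theta-2\gamma$.

On $\mathcal G_1$, arm $i$ can therefore be removed only if $\widehat\mu_i^1$ is inaccurate, or if $\widehat\mu_j^2$ is inaccurate for an arm $j$ examined in (P2). The query point $y_i$ has two possible values. By (4), the arms examined lie in a set of size at most $4h$ that is independent of the second pass. Hence

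$$\mathbb P(i\notin V)\le1/D+(4h+1)D^{-10}\le2/D.$$

*Step 3: the weight of the misestimated arms.* If $k_j^a=k$ is finite, let $v_j^a$ be the size of the cell of $U^{a,k}$ that contains the first accurate pair of $j$, in a fixed ordering. By (11), on $\mathcal G_1\cap\mathcal G_2$,

$$\sum_{j:\,k_j^a=k}v_j^a\le h|U^{a,k}|\le hKD^k.\tag{12}$$

On $\mathcal G$, put $w_j=\min\{v_j^1,v_j^2\}\ge1$. Let $\mathcal W$ be the set of arms for which $\widehat\mu_j^1$ or $\widehat\mu_j^2$ is inaccurate.

If $j\in\mathcal W$ and $a$ is a pass in which $j$ has its smaller level, then $k_j^{3-a}\ge\max\{k_j^a,1\}$. Pass $3-a$ is independent of the event $\mathcal G_1\cap\mathcal G_2$ together with all the levels and cells of pass $a$. So (10) and (12) give

$$\begin{aligned}\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{j\in\mathcal W}w_j\Big]&\le\sum_{a=1}^2\sum_{k=0}^{k_*}\mathbb E\Big[\mathbf 1_{\mathcal G_1\cap\mathcal G_2}\sum_{j:\,k_j^a=k}v_j^a\,\mathbf 1\{k_j^{3-a}\ge\max\{k,1\}\}\Big]\\&\le2hK\sum_{k\ge0}D^{k-10\max\{k,1\}}\le\frac{4K}{D^5}.\end{aligned}\tag{13}$$

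*Step 4: arms that should be discarded.* Let the loop of Algorithm 1 run for $J$ rounds, and let $V_t$ be the set after $t$ rounds. Let $f_t$ be the fraction in (6) evaluated at $V_t$. Let $\Psi_t$ be the total weight of the arms of $\mathcal W$ that are still unaudited after $t$ rounds. This potential is nonnegative and never increases.

Condition on all rewards and on $R$, with $\mathcal G$ holding, and on the first $t$ rounds. Suppose that the next round draws an arm $i$ with $g_i\ge\theta+4\gamma$. We show that $\Psi_t-\Psi_{t+1}$ has expectation at least one over the draw of $v$.

If $i$ is an unaudited arm of $\mathcal W$, then auditing it lowers the potential by $w_i\ge1$.

Otherwise $y_i-\theta\mathbf 1$ is accurate for $i$. The point $y_i$ is also open, because $i$ survived the last pruning. Choose $j\ne i$ with $\mu_j\ge\mu_i+(\theta+4\gamma)\mathbf 1$. Then

$$z\ge y_i+2\gamma\mathbf 1\quad\text{for every }z\text{ that is accurate for }j.\tag{14}$$

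Arm $j$ is unaudited, since otherwise (P1) would have removed $i$. In particular, its cell in $U^{1,0}$ has size at most $2h$. If $j\notin\mathcal W$, then (14) would give $j\in I^{1,0}(y_i,2h)$ and $\widehat\mu_j^2\ge y_i$, so (P2) would have removed $i$.

Thus $j$ is an unaudited arm of $\mathcal W$. By (14), the round audits it whenever $v\ge w_j$. This has probability $1/w_j$ and lowers the potential by at least $w_j$, as required.

It follows that the conditional expectation of $\Psi_t-\Psi_{t+1}$ is at least $f_t$. Summing over $t<J$ and using (13),

$$\mathbb E[\mathbf 1_{\mathcal G}f_\tau]\le\frac{\mathbb E[\mathbf 1_{\mathcal G}\Psi_0]}{J}\le\frac4D.$$

*Step 5: the cap.* Audits come from three sources.

- The set $R$ has expected size $K/D^2$.
- On $\mathcal G$, (11) shows that more than half of the pairs in any cell of $U^{1,0}$ of size greater than $2h$ are inaccurate. The expected number of audits from these cells, on $\mathcal G$, is thus at most $2KD^{-10}$.
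- By (4), a round requests at most $1+2(k_*+1)\min\{v,K\}$ audits. Since $k_*\le\ell$ and $\mathbb E\min\{v,K\}\le\ell$, this has expectation at most $5\ell^2\le D^2$. There are fewer than $K/D^4$ rounds.

The expected number of audits on $\mathcal G$ is therefore at most $3K/D^2$. By Markov's inequality, the probability that $\mathcal G$ holds and the cap intervenes is at most $3/D$.

Returning $[K]$ cannot violate (5), so Step 2 proves (5). The left side of (6) is at most $4/D+3/D+3/D=10/D$. ∎

### A.3 Proof for the Expected Unfairness and Variance

*Proof of Theorem 4.1.* Let $s_*$ be the first phase with $8\gamma_{s_*}\le\eta$. Since $\eta\le1$, we have $\gamma_{s_*}\ge\eta/16$. For $s\le s_*$, the inequality $X_s\le4^{s_*-s}X_{s_*}$ gives

$$\log D_s\le C\big[\log(d\ell X_{s_*})+s_*-s\big].$$

Summing (3) over the geometric sequence $\gamma_s$, the phases up to $s_*$ use at most

$$Q=6K\sum_{s\le s_*}n(\gamma_s,D_s)\le CT\psi$$

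pulls. Choose the constant $c$ in the theorem so that $Q\le T/2$. For the analysis, define $V_s^\pm$ for all $s\le s_*$ using independent rewards, whether or not the policy has already committed.

Let $\mathcal E_s$ be the event that

$$|\mathcal A^\star\setminus V_s^+|\le\alpha_sm\qquad\text{and}\qquad|V_s^-\setminus\mathcal A^\star|\le\alpha_s|V_s^-|.\tag{15}$$

For $s=s_*$, require also the two inequalities obtained by exchanging $V_s^+$ and $V_s^-$.

Optimal arms have $g_i\le0$ and dominated arms have $g_i\ge0$, so (5) and (6) control the two quantities in (15). At $s=s_*$ we have $|g_i|\ge8\gamma_s$ for all $i$, so they also control the exchanged quantities. By Markov's inequality,

$$\mathbb P(\mathcal E_s^c)\le\frac{40}{D_s\alpha_s}\le\alpha_s^2.$$

On $\mathcal E_{s_*}$, both $|V^+_{s_*}|$ and $|V^-_{s_*}|$ lie between $(1-\alpha_{s_*})m$ and $m/(1-\alpha_{s_*})$. The policy then commits no later than phase $s_*$.

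Once phase $s$ is complete, every arm has at least $\gamma_s^{-2}\ge T/(KX_s)$ pulls. Each logarithm in (1) is then at most

$$\log(KX_s)\le\ell X_s.\tag{16}$$

Suppose that the policy commits in a phase $s\le s_*$ and that $\mathcal E_s$ holds. The commitment rule and (15) give $|V_s^+|\le m(1-\alpha_s)^{-3}$. Each arm of $V_s^+$ has been pulled before commitment, so it ends with at least $(T-Q)/|V_s^+|$ pulls. We use (16) for the at most $\alpha_sm$ optimal arms outside $V_s^+$, and obtain

$$\mathcal F_T\le\log\frac T{T-Q}+3\log\frac1{1-\alpha_s}+\alpha_s\ell X_s\le\frac{2Q}T+\frac3{X_s}.$$

In every other case, $\mathcal E_s$ fails for some completed phase $s\le s_*$, and (16) gives $\mathcal F_T\le\ell X_s$. Therefore, on every trajectory,

$$0\le\mathcal F_T\le\frac{2Q}T+\frac3{X_{s_*}}+\sum_{s\le s_*}\ell X_s\mathbf 1_{\mathcal E_s^c}.$$

Take $L^2$ norms and use $\ell X_s\alpha_s=1/X_s\le K/(T\gamma_s^2)$ to get

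$$\big(\mathbb E\mathcal F_T^2\big)^{1/2}\le\frac{2Q}T+4\sum_{s\le s_*}\frac K{T\gamma_s^2}\le C\psi.\qquad∎$$

### A.4 Proofs for the Lower Bounds

After rescaling, we have $\sigma=1$ and $\eta\le1/24$. All means below lie in $[0,3\eta]^d$, and hence in $[0,1]^d$ in the original units.

*Proof of Theorem 4.3.* Fix a policy, and let $\rho$ be the supremum of its expected unfairness over the instances of $\mathcal P_\eta^{\rm ind}$ with noise $\mathcal N(0,I_d)$. We may assume that $\rho\le1/200$. Put $x=T\eta^2/K$.

Let $\nu_0$ have $\mu_1=\eta\mathbf 1$ and $\mu_j=0$ for $j\ge2$. Its separation is $\eta$. By Lemma 2.1, some arm $i\ge2$ has $\mathbb E_0N_i(T)\le2\rho T/K$. With $n=\lfloor4\rho T/K\rfloor$, the event $\mathcal B=\{N_i(T)\le n\}$ satisfies $\mathbb P_0(\mathcal B)\ge1/2$.

For $r\in[d]$, obtain $\nu_r$ by changing $\mu_i$ to $2\eta e_r$. Its Pareto set is $\{i\}$ if $d=1$ and $\{1,i\}$ otherwise, and its separation is at least $\eta$. Under $\nu_r$, apply Lemma 2.1 with $S=\{i\}$. Since binary entropy is at most $\log2$, on $\mathcal B$ we have

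$$\mathcal F_T\ge\frac12\log\frac K{4\rho}-\log2\ge\frac\ell2.$$

Hence $\mathbb P_r(\mathcal B)\le2\rho/\ell$.

The event $\mathcal B$ depends on the tape of arm $i$ only through its first $n$ rewards. Let $L_r$ be the likelihood ratio of $\nu_r$ to $\nu_0$ on these rewards, so that $\mathbb P_r(\mathcal B)=\mathbb E_0[L_r\mathbf 1_{\mathcal B}]$. Under $\nu_0$, the $L_r$ are independent with mean one, and

$$\mathbb E_0L_r^2=\mathbb E_0L_r^{-1}=e^\lambda,\qquad\lambda=4n\eta^2\le16\rho x.$$

Two applications of the Cauchy–Schwarz inequality give

$$\frac14\le\mathbb P_0(\mathcal B)^2\le\mathbb P_1(\mathcal B)\,\mathbb E_0L_1^{-1}\le\frac{2\rho e^\lambda}\ell,\qquad\frac12-\frac{2\rho}\ell\le\mathbb E_0\Big|\frac1d\sum_rL_r-1\Big|\le\sqrt{\frac{e^\lambda}d}.$$

Thus $e^\lambda\ge\ell/(8\rho)$ and $e^\lambda\ge d/5$. Set $z=40\rho x\ge2\lambda$. Multiplying the two bounds gives $e^z\ge d\ell/(40\rho)$. It follows that $e^z\ge5d\ell$ and $e^{2z}\ge ze^z\ge d\ell x$. Therefore

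$$d\ell(e+x)\le e^z+e^{2z}\le e^{3z},$$

which says that $\rho\ge\psi_1/120$. ∎

*Proof of Theorem 4.4.* If $\kappa<56$, then $\psi_2\le56\psi_1$, and Theorem 4.3 suffices. Assume that $\kappa\ge56$, and put $t=\lfloor\kappa/4\rfloor$ and $M=2^t$. Then

$$4t\le d,\qquad 2^{14}\le M\le K^{1/4},\qquad M^2+M\le K/64,\qquad\log M\ge\kappa/8.$$

*Step 1: the instances.* For $u\in\{0,1\}^t$, let $\phi(u)=(u,\mathbf 1-u)\in\{0,1\}^{2t}$. Whenever $u\ne u'$, there is a coordinate at which $\phi(u)$ is $1$ and $\phi(u')$ is $0$.

Split the objectives into blocks of lengths $2t$, $2t$ and $d-4t$. Group $\mathcal V_u$ consists of $M$ arms with the deterministic rewards

$$\eta\,\big(2\phi(u),\,\phi(v),\,0\big),\qquad v\in\{0,1\}^t.$$

The other $K-M^2$ arms form the *pool*. A *blank* pool arm always returns zero. *Guard* $u$ has mean

$$\zeta_u=\eta\,\big(2\phi(u),\,\mathbf 1,\,0\big)+\eta\mathbf 1.$$

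It returns $\zeta_u/p$ with probability $p$ and zero otherwise, where

$$p=\frac{6\eta}{\sqrt{\log(e/\eta)}}\le\frac14.$$

Choose $H\in\{0,1\}^t$ uniformly. Place the guards $u\ne H$ at uniformly random distinct positions in the pool, and make all other pool arms blank.

A Bernoulli$(p)$ variable is sub-Gaussian with variance proxy $(1-2p)/(2\log((1-p)/p))$ (Kearns and Saul, 1998; Berend and Kontorovich, 2013). For $p\le1/4$, this is at most $1/\log(1/p)$. Each coordinate of a guard therefore has variance proxy at most

$$\frac{9\eta^2}{p^2\log(1/p)}\le\frac{\log(e/\eta)}{4\log(1/(6\eta))}\le1.$$

Guard $u$ exceeds the blanks and the arms of $\mathcal V_u$ by at least $\eta$ in every coordinate. By the property of $\phi$, each guard present and each arm of $\mathcal V_H$ exceeds every other arm by at least $\eta$ in some coordinate. So every realized instance belongs to $\mathcal P_\eta$, and its Pareto set consists of $\mathcal V_H$ and the $M-1$ guards. In particular, $\pi^\star(\mathcal V_H)>1/2$.

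Fix a policy. All probabilities below include the randomness of the instance.

*Step 2: unseen guards conceal $H$.* Let $\mathcal U$ be the set of labels $u$ for which the policy never observes $\zeta_u/p$. It contains $H$.

Exchanging two labels of $\mathcal U$, both in $H$ and in the placement of the guards, preserves the prior. It also preserves the likelihood of the observed history, because the affected guards have shown only zeros and share the same $p$. Given the history, $H$ is therefore uniform on $\mathcal U$.

The groups are disjoint, so $\widehat\pi_T(\mathcal V_H)$ has conditional expectation at most $1/|\mathcal U|$. Hence

$$\mathbb P\big(|\mathcal U|\ge32,\ \widehat\pi_T(\mathcal V_H)>1/4\big)\le1/8.\tag{17}$$

*Step 3: finding the guards is costly.* This step follows the idea of the lower bound of Feige et al. (1994) for noisy threshold functions. Put $n=\lfloor\log M/(4p)\rfloor$. Call a pool arm *quiet* if the first $n$ rewards on its tape are zero. Let $q$ be the number of quiet arms and $Z$ the number of quiet guards. All blanks are quiet, so $q\ge K/2$.

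The variable $Z$ is binomial with mean

$$(M-1)(1-p)^n\ge(M-1)e^{-2pn}\ge\frac{M-1}{\sqrt M}\ge127.$$

By Chebyshev's inequality,

$$\mathbb P(Z<64)\le1/8.\tag{18}$$

Say that a quiet arm is *inspected* when it is pulled for the $(n+1)$-th time. Condition on $H$, on the set of quiet arms, on the tapes of all other arms, and on the internal randomness of the policy. This determines the labels of the quiet guards. Their positions are uniformly random among the quiet arms.

List the quiet arms in order of inspection, followed by the uninspected ones in index order. Each entry of this list is determined by the tapes of the earlier entries. Revealing the entries in turn is thus sampling without replacement, and each entry is a guard with probability $Z/q$.

Let $Z'$ be the number of guards among the first $\lfloor q/16\rfloor$ entries. Its conditional expectation is at most $Z/16$, so

$$\mathbb P(Z'>Z/2)\le1/8.\tag{19}$$

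*Step 4: conclusion.* With probability at least $5/8$, none of the events in (17)–(19) occurs. There are then two cases.

If at most $q/16$ arms are inspected, at least $Z-Z'\ge32$ quiet guards are never inspected. Then $|\mathcal U|\ge32$, and so $\widehat\pi_T(\mathcal V_H)\le1/4$. Lemma 2.1 and Pinsker's inequality give $\mathcal F_T\ge1/8$.

If more than $q/16$ arms are inspected, at least $K/32-M\ge K/64$ of them are blank. Lemma 2.1 then gives

$$\mathcal F_T\ge\frac{K(n+1)}{64T}\ge\frac{K\log M}{256\,pT}\ge\frac{\psi_2}{12288}.$$

The expected unfairness, averaged over the instances, is thus at least

$$\frac58\min\Big\{\frac18,\frac{\psi_2}{12288}\Big\}\ge\frac{\min\{1,\psi_2\}}{20000}.$$

Some instance in $\mathcal P_\eta$ has expected unfairness at least this average. ∎
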